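\documentclass[preprint,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Alg}{\mathrm{Alg}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\leaf}{\mathrm{leaf}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Deterministic on-line algorithms cannot forget history too often and stay nearly optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Colussi showed that the Work Function Algorithm (WFA) can be restarted periodically at the price of an additive $\varepsilon$ in its competitive ratio. In a space of diameter $\Delta$ and aspect ratio $\Phi$, and for $\varepsilon\le 1$, his method uses phases of cost $O(n^2\Delta/\varepsilon)$ for metrical task systems with $n$ states, and a history of $O(k^3\Phi/\varepsilon)$ requests for the $k$-server problem. We ask how far these bounds can be lowered by deterministic algorithms that keep only their current state at a restart.

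For task systems, if the algorithm may move just before a restart, the optimal phase cost is $\Theta(n\Delta/\varepsilon)$ for $n\ge3$ and $\varepsilon\le n/200$. For WFA restarted after a fixed cost or a fixed number of requests, the bound $k^3\Phi/\varepsilon$ is tight once $k$ and $\Phi$ exceed absolute constants, already on weighted stars.

Our main lower bound applies to every deterministic $k$-server algorithm with unlabelled servers, whatever its rule for restarting. For $k\ge3$, $\varepsilon$ below an absolute constant and $\Phi\ge 2k/\varepsilon$, there is a tree metric on which ratio $k+\varepsilon$ requires a history of $\Omega(k^2\Phi/\varepsilon)$ requests. We give an algorithm that meets this bound on all finite tree metrics.
\end{abstract}

\maketitle

\section*{Introduction}

An on-line algorithm has to serve each input of a sequence $\rho$ before it sees the next one. It is \emph{$\alpha$-competitive} if its cost satisfies $\Alg(\rho)\le\alpha\,\Opt(\rho)+\beta$, where $\Opt(\rho)$ is the optimal off-line cost and $\beta$ does not depend on $\rho$. All algorithms in this paper are deterministic and all metric spaces are finite. We write $\Delta$ for the diameter, $\delta$ for the least positive distance and $\Phi=\Delta/\delta$ for the aspect ratio.

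In a Metrical Task System (MTS) \cite{BLS} the algorithm occupies one of the $n$ states of a metric space. An input, or task, assigns an arbitrary finite non-negative cost to each state. The algorithm pays the distance it moves and the cost of the state in which it processes the task. The optimal competitive ratio is $2n-1$.

In the $k$-server problem \cite{MMS} a state is a \emph{configuration}, that is, a multiset of $k$ points. An input is a point $r$, and the algorithm must move to a configuration containing $r$. The request is a \emph{fault} if $r$ is not covered when it arrives. The work function $w(X)$ is the least cost of serving the requests so far and ending in $X$. On a fault at $r$ in configuration $A$, the Work Function Algorithm (WFA) moves a server $x\in A$ that minimizes $w(A-x+r)+d(x,r)$. This minimum equals $w(A)$. Koutsoupias and Papadimitriou \cite{KP} proved that WFA is $(2k-1)$-competitive. Coester, Koutsoupias and Zbysi\'nski \cite[Theorem~1.2]{CKZ} recently proved that it pays at most $k\,\Opt$ plus the sum of the pairwise distances in its initial configuration.

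The work function depends on the whole history. Colussi \cite{Col} proposed to cut the input into phases and to restart the algorithm in each of them. For an $\alpha$-competitive algorithm with $\beta=0$, he proved that the ratio stays at most $\alpha+\varepsilon$ if a phase ends when its cost reaches
\begin{equation}\label{colussi}
 \frac{2\alpha(\alpha+\varepsilon)\Delta}{\varepsilon}\quad\text{(MTS)},
 \qquad\qquad
 \frac{2\alpha(\alpha+\varepsilon)(k-1)\Delta}{\varepsilon}\quad\text{($k$ servers)}.
\end{equation}
His argument combines with \cite{CKZ}. In each phase the restarted WFA pays at most $k$ times the off-line cost in that phase, plus $k\cdot k\Delta+k^2\Delta/2$. So phases of cost $3k^2(k+\varepsilon)\Delta/(2\varepsilon)$ give ratio $k+\varepsilon$. For $\varepsilon\le k$ they contain $O(k^3\Phi/\varepsilon)$ faults.

We know of no better bound for this problem, and the known lower bounds concern other kinds of forgetting. Chrobak, Karloff, Payne and Vishwanathan \cite{CKPV} showed that weighted caching has no competitive memoryless deterministic algorithm. Rudec and Manger \cite{RM} showed that WFA with a moving window is not competitive. Pacut et al.\ \cite{Pac} study algorithms that see the last few inputs but not their own state. They prove a restart theorem similar to Colussi's, and lower bounds for caching and file migration. Emek et al.\ \cite{EFKR} discuss the role of the additive constant when an algorithm is applied repeatedly. None of these results bounds from below the length of the phases needed for ratio $k+\varepsilon$ or $2n-1+\varepsilon$.

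Here we prove such bounds. A \emph{restarting algorithm} knows the metric space and decides for itself when a phase ends. Inside a phase its time and memory are unlimited. After the end of a phase, its behaviour depends only on its current state and on the later inputs. It may pay to choose that state: in an MTS it may move after processing a task, and in the $k$-server problem it may go to any configuration containing the request. It has \emph{threshold} $C$ if every phase ends at the latest with the input that brings its cost to $C$ or more. A $k$-server algorithm has \emph{history} $L$ if every phase contains at most $L$ faults. Threshold $C$ implies history $\lceil C/\delta\rceil$.

For task systems, the first bound in (\ref{colussi}) can be lowered by a factor of order $n$ and no more.

\begin{theorem}\label{mts}
Let $\alpha=2n-1$.
\begin{enumerate}
\item[(a)] On every metric space with $n\ge2$ states and for every $\varepsilon>0$, there is an $(\alpha+\varepsilon)$-competitive restarting algorithm with threshold $(5\alpha/\varepsilon+6)\Delta$.
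\item[(b)] For $n\ge3$ and $0<\varepsilon\le n/200$, there is a metric space with $n$ states on which every $(\alpha+\varepsilon)$-competitive restarting algorithm with threshold $C$ has $C\ge n\Delta/(25\varepsilon)$.
\end{enumerate}
\end{theorem}

For WFA, the second bound in (\ref{colussi}) with $\alpha=k$ has the right order in all its parameters.

\begin{theorem}\label{wfa}
For $k\ge16$ and $\Phi\ge2400$, there are a weighted star of aspect ratio $\Phi$ and an initial configuration for which the following hold, however WFA breaks ties.
\begin{enumerate}
\item[(a)] WFA restarted by any rule with history at most $k^2\Phi/30$ is not competitive.
\item[(b)] Let $\varepsilon>0$. Suppose WFA is restarted exactly when the cost of the phase reaches $C$, or exactly after every $L$ faults, and is $(k+\varepsilon)$-competitive. Then, respectively,
\[
 C\ge\frac{k^2(k+\varepsilon)\Delta}{1000\,\varepsilon},
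 \qquad
 L\ge\frac{k^2(k+\varepsilon)\Phi}{1000\,\varepsilon}.
\]
\end{enumerate}
\end{theorem}

A general algorithm is harder to defeat. It can wait for a moment at which it has little to forget, and it can write information into the positions of its servers. The algorithm of Theorem~\ref{mts}(a) gains its factor $n$ by writing into its state. Our main result shows that for $k$ servers such devices gain at most a factor of order $k$.

\begin{theorem}\label{all}
There is an absolute constant $\kappa>0$ such that the following holds for all $k\ge3$, $0<\varepsilon\le\kappa$ and $\Phi\ge2k/\varepsilon$. There is a tree metric with at most $2k$ points and aspect ratio $\Phi$ on which every $(k+\varepsilon)$-competitive restarting algorithm with history $L$ has
\[
 L\ge\kappa\,k^2\Phi/\varepsilon .
\]
This remains true if the algorithm may also pass $k$ bits from each phase to the next.
\end{theorem}

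On trees the factor $k$ can indeed be gained.

\begin{theorem}\label{tree}
On every finite subset of a tree metric and for every $\varepsilon>0$, there is a $(k+\varepsilon)$-competitive restarting algorithm with threshold $6k(k+\varepsilon)\Delta/\varepsilon$, and hence with history $\lceil 6k(k+\varepsilon)\Phi/\varepsilon\rceil$.
\end{theorem}

Thus, in the range of Theorem~\ref{all}, the optimal history on tree metrics is $\Theta(k^2\Phi/\varepsilon)$. On general metrics it lies between $\Omega(k^2\Phi/\varepsilon)$ and $O(k^3\Phi/\varepsilon)$, and we do not close this gap. Constants are not optimized, and our $\kappa$ is very small. The four sections below prove the four theorems in order and can be read independently.

\section{Discarding history in metrical task systems.}

\subsection*{The state as a counter.}

We start from the traversal algorithm of Borodin, Linial and Saks \cite{BLS}, and repeat its short analysis. Time is continuous, and the cost of each task accrues uniformly over one unit of time.

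Let $f_0$ be the zero function on the states and let $s_0$ be any state. Given $f_j$ and $s_j$, let $s_{j+1}$ minimize $f_j(x)+d(x,s_j)$ over $x\ne s_j$. Let $f_{j+1}(s_j)$ be this minimum, and let $f_{j+1}=f_j$ elsewhere. By induction every $f_j$ is $1$-Lipschitz, so $c_j=f_{j+1}(s_j)-f_j(s_j)$ lies in $[0,2\Delta]$. The $j$-th \emph{stay} consists of waiting in $s_j$ until processing cost $c_j$ has been paid and then moving to $s_{j+1}$. It costs between $\delta$ and $3\Delta$.

We have $d(s_j,s_{j+1})=c_j+f_j(s_j)-f_{j+1}(s_{j+1})$ and $\sum_{j<J}c_j=\sum_xf_J(x)$. Hence the first $J$ stays cost
\begin{equation}\label{stays}
 S=2\sum_xf_J(x)-f_J(s_J)\le\alpha\min_x f_J(x)+2n\Delta .
\end{equation}

Suppose the stays are executed in order, possibly with pauses between them. Charge an off-line algorithm for all its moves, but for processing only during the stays. We claim that whenever it is in state $x$ after $j$ stays, it has been charged at least $f_j(x)$. Since $f_j$ is $1$-Lipschitz, moves preserve this property. So we only have to check the state $s_j$ at the end of stay $j$. If the off-line algorithm was there throughout the stay, it paid $c_j$ more. Otherwise it came from some $y\ne s_j$ and has been charged at least $f_j(y)+d(y,s_j)\ge f_{j+1}(s_j)$. This proves the claim.

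The sequence of stays does not depend on the input, so it is enough to remember a position in it. Put $B=(5\alpha/\varepsilon+2)\Delta$. From the beginning of the sequence cut $n$ consecutive \emph{segments}, each consisting of whole stays and having cost in $[B,B+3\Delta)$. Number the states $1,\dots,n$. A phase that begins in state $i$ goes to the first state of segment $i$ and executes that segment. When the segment ends, it processes the remainder of the current task in a state where this task is cheapest. It then moves to state $i+1$, or to state $1$ if $i=n$, and ends.

To return to discrete time, process each task in the cheapest state visited during its time unit, and then move to the state reached at the end of the unit. This does not increase the cost of any task. Before its last task a phase has cost less than $B+4\Delta$, which is the stated threshold.

Consider $n$ consecutive phases, the first of which begins in state $1$. Let $S\ge nB$ be the cost of the $n$ segments and let $Z$ be the cost of the $n$ remainders. The algorithm pays at most $S+3n\Delta+Z$. By the claim and (\ref{stays}), the off-line algorithm pays at least $(S-2n\Delta)/\alpha+Z$. The ratio is at most
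\[
 \alpha\,\frac{B+3\Delta}{B-2\Delta}=\alpha+\varepsilon .
\]
The incomplete groups of phases at the two ends of the input cost at most a constant plus their remainders, and the off-line algorithm pays at least as much for those remainders. This proves Theorem~\ref{mts}(a).

\subsection*{A matching lower bound.}

Let $q=\lfloor(n-1)/2\rfloor\ge n/4$ and $\gamma=2\varepsilon/q\le1/25$. The states are the centre of a star and its $n-1$ leaves. There are $q$ pairs of leaves, each pair having one leaf at depth $1$ and one at depth $1+\gamma$. A remaining leaf, if any, has depth $1$. Thus $\Delta\le2.08$.

Take an $(\alpha+\varepsilon)$-competitive algorithm with threshold $C$. Fix $0<\eta\le1/2$ with $(1+\eta)(\alpha+\varepsilon)<\alpha+2\varepsilon$. As in \cite{BLS}, each task costs $\eta$ in the current state of the algorithm and $0$ elsewhere. The algorithm pays at least $\eta$ for every task, so every phase ends, and it costs at most $C+2\Delta+\eta\le C+6$. Two of the first $n+1$ phases begin in the same state. Hence the execution is eventually periodic, and a period has cost $A\le n(C+6)$.

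In one period, let $p_x$ be the total task cost placed on state $x$, and let $N_x$ be the number of times the algorithm enters leaf $x$. Consider the $\alpha$ numbers
\[
 p_x\quad(x\text{ a state}),\qquad 2N_x\,\dep(x)\quad(x\text{ a leaf}).
\]
Those of the second kind add up to the movement cost. The algorithm avoids a task cost $\eta$ only by moving a distance of at least $1$. So all the numbers add up to at most $(1+\eta)A$.

Each number bounds the cost per period of an off-line strategy. For $p_x$ the strategy stays in $x$. For $2N_x\,\dep(x)$ it is at the centre for the tasks placed on $x$, and in $x$ for all others. If $\theta$ is the least of the numbers, we therefore have
\[
 0<A\le(\alpha+\varepsilon)\theta,\qquad \theta\le(1+\eta)A/\alpha\le C+6 .
\]

Suppose $\gamma\theta\le1$. Take a pair of leaves $x,y$ of depths $1$ and $1+\gamma$. If $N_y\ge N_x$, then $2N_y(1+\gamma)\ge(1+\gamma)\theta$. Otherwise, as the counts are integers,
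\[
 2N_x\ge2N_y+2\ge\theta-\gamma\theta+2\ge(1+\gamma)\theta .
\]
Thus $q$ of the numbers are at least $(1+\gamma)\theta$, and $(1+\eta)A\ge(\alpha+2\varepsilon)\theta$. This contradicts the choice of $\eta$. Hence $C+6>1/\gamma\ge n/(8\varepsilon)\ge25$, which gives $C\ge\frac{19}{25}\cdot\frac{n}{8\varepsilon}\ge n\Delta/(25\varepsilon)$. This proves Theorem~\ref{mts}(b).

\section{Restarted WFA needs a cubic history.}

In this section the points are the leaves of a weighted star, so $d(x,y)=\dep(x)+\dep(y)$ for $x\ne y$. The servers start on distinct points, and WFA keeps them on distinct points. We say that it \emph{evicts} $x$ when it moves the server at $x$. WFA is slow to bring in distant servers, a weakness also used by Bansal et al.\ \cite{BEJK}. We arrange that it waits for $\Omega(k)$ distant servers at once, and that a restart makes it begin the wait again.

\subsection*{When WFA can evict a point.}

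\begin{lemma}\label{evict}
Let $r_1,\dots,r_t$ be the requests of the current phase. Suppose WFA is in configuration $A$ and evicts $x$ to serve $r_t$. Let $\tau$ be the time of the last request to $x$ in the phase, or $0$ if there is none. Split $\tau+1,\dots,t$ into intervals, called blocks. Suppose each block $I$ has a set $Q_I$ of at most $k$ points and a price $\pi_I\ge0$ such that
\begin{enumerate}
\item[(i)] $Q_I$ contains $x$ and all points requested in $I$;
\item[(ii)] every point outside $Q_I$ that lies in $A$, or is requested after $I$ and by time $t$, has depth at most $\pi_I$.
\end{enumerate}
Then $\dep(x)\le\sum_I\pi_I$.
\end{lemma}

\begin{proof}
We use the interval description of weighted caching (see \cite{You}). A point $p$ is \emph{visited} at time $0$ if it is in the initial configuration of the phase, at time $s$ if $r_s=p$, and at time $t+1$ if $p\in A$. A \emph{gap} of $p$ is an open interval between two consecutive visits to $p$, and its weight is $\dep(p)$. A set of gaps is \emph{feasible} if each of the times $1,\dots,t$ lies in at most $k-1$ of them.

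Take a schedule that serves the requests and reaches $A$ at time $t+1$. The gaps throughout which it keeps the point covered form a feasible set. Its cost is at least $K$ plus twice the weight of the other gaps. Here $K$ is the unavoidable cost of reaching points before their first visits and leaving them after their last ones. Conversely, every feasible set is realized within this cost: idle servers wait at the centre, and their routes are then shortened by the triangle inequality. So an optimal schedule keeps a feasible set of maximum weight.

Since $w(A)=w(A-x+r_t)+d(x,r_t)$, some optimal schedule does not cover $x$ at time $t$. Its feasible set omits the gap $(\tau,t+1)$ of $x$. Add this gap. Every time now lies in at most $k$ chosen gaps, and only times in the blocks can lie in $k$.

Treat the blocks in turn. Suppose a time $s\in I$ lies in $k$ chosen gaps. Their points and $r_s$ are $k+1$ distinct points, so one of them, $p$, is outside $Q_I$. By (i), $p\ne x$ and $p$ is not requested in $I$, so its gap contains all of $I$. By (ii), this gap has weight at most $\pi_I$. Removing it makes the whole block feasible. In the end we have a feasible set that has gained weight $\dep(x)$ and lost at most $\sum_I\pi_I$. The lemma follows from maximality.
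\end{proof}

A restart only shortens the interval $\tau+1,\dots,t$. So we may describe blocks without regard to restarts, and discard the parts that precede the current phase.

\subsection*{The requests.}

Put $m=\lfloor k/8\rfloor\ge k/16$ and $b=\Phi$. The star has $k+1$ numbered \emph{light} points at depth $1$, $m$ \emph{medium} points at depth $99$ and $m$ \emph{heavy} points at depth $b$. Thus $\delta=2$ and $\Delta=2b$. The servers start on the first $k$ light points.

An \emph{attack} begins with all servers on light points. Its \emph{heavy stage} requests each heavy point once. After that, two kinds of stages alternate. A \emph{medium stage} requests each medium point once. A \emph{light stage} repeatedly requests the first uncovered light point, until no medium point is covered. All these requests are faults.

No heavy point is evicted in the heavy stage, and no medium point is evicted in a medium stage. In both cases this follows from Lemma~\ref{evict} with one block of price $1$, whose set consists of all medium and heavy points.

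Now consider a light stage, as long as all heavy points are covered. If $q\ge1$ medium points are covered, then $u=k-m-q$ light points are covered, and the request is among the first $u+1\le k-m$ light points. Suppose that $N$ requests arrive while exactly $q$ medium points are covered, and that the last of them evicts the medium point $x$. We use three kinds of blocks:
\begin{itemize}
\item the rest of the medium stage in which $x$ was requested;
\item the earlier part of the light stage, which requests only the first $u$ light points;
\item $\lceil N/u\rceil$ blocks of at most $u$ requests each.
\end{itemize}
The set of the first block consists of all medium and heavy points. The set of any other block consists of its requests, the $q$ covered medium points and the heavy points. All prices are $1$. Hence $99\le2+\lceil N/u\rceil$, and $N>96u\ge96(k-2m)\ge72k$. Summing over $q$, a complete light stage has at least $72mk$ requests.

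Put $H=\lfloor0.6\,bmk\rfloor$.

\begin{lemma}\label{heavy}
The first eviction of a heavy point in an attack does not occur within the first $H$ requests after the later of the start of the attack and the last restart.
\end{lemma}

\begin{proof}
Suppose it does. Before the eviction these requests contain at most $H/(72mk)\le b/120$ complete light stages. So they meet at most $b/120+3$ stages of each of the two alternating kinds. Use the stages as blocks. The heavy stage has the heavy points as its set, and price $99$. A medium stage has the medium and heavy points, and price $1$. A light stage has the first $k-m$ light points and the heavy points, and price $99$. Lemma~\ref{evict} gives $b\le99+100(b/120+3)$, which is false for $b\ge2400$.
\end{proof}

If the history is at most $H$, continue one attack for ever. No heavy point is ever evicted. After the heavy stage all requests lie on $k$ points, namely the medium points and the first $k-m$ light points. The off-line cost is bounded and the on-line cost is not. As $H\ge k^2\Phi/30$, this proves Theorem~\ref{wfa}(a).

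\subsection*{Timing the attack.}

We treat the two rules of Theorem~\ref{wfa}(b) together. For the first, the \emph{charge} of a request is its cost and $T=C$. For the second, every fault has charge $2$ and $T=2L$. A phase ends when its charge reaches $T$. If $T\le2H$ the history is at most $H$, and we have just seen that the algorithm is not competitive. So $T>2H$.

The input consists of rounds. Each round starts with the servers on the first $k$ light points and has four steps.
\begin{enumerate}
\item Request the only uncovered light point until the charge of the current phase lies in $[T-2H,T-2H+2)$. Each request has cost and charge $2$. Even if we first have to wait for a restart, this takes $N\le T/2+1\le T$ requests.
\item Start an attack and continue it until the phase ends. This takes at most $H$ requests and costs more than $2H-2$.
\item Continue the attack for $H$ more requests. They cost at least $2H$.
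\item Request uncovered points among the first $k$ light points until all are covered. This step ends, since the algorithm is competitive.
\end{enumerate}
In the round WFA pays at least $2N+4H-2\ge2N+2.3\,bmk$. By Lemma~\ref{heavy} it evicts no heavy point in steps 2 and 3, so the light stages request only the first $k-m$ light points.

An off-line algorithm can also start and end the round on the first $k$ light points. In step 1 it evicts the point needed farthest in the future, and pays at most $2N/k+4$ including its return. One server tours the heavy points and returns, at cost $2mb+2$. The last $m$ servers go to the medium points and return after the attack, at cost $200m$. The total is at most $2N/k+2.1\,mb$.

In every round, the on-line cost minus $k+\varepsilon$ times this off-line cost is therefore at least
\[
 0.2\,bmk-\varepsilon\,(2.1\,mb+2T/k).
\]
This quantity cannot be positive. For $\varepsilon\le k/25$ we get $T\ge bmk^2/(20\varepsilon)$. For $\varepsilon>k/25$ we use $T>2H\ge bmk$. In both cases
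\[
 T\ge\frac{bmk(k+\varepsilon)}{26\,\varepsilon}\ge\frac{b\,k^2(k+\varepsilon)}{416\,\varepsilon}.
\]
Since $\Delta=2b$ and $\Phi=b$, this proves Theorem~\ref{wfa}(b).

\section{Every $k$-server algorithm needs a quadratic history.}

We prove Theorem~\ref{all}. In the space below, a nearly optimal algorithm has to move each distant server at about the right moment. At little cost the adversary can shift these moments independently of each other. They then carry more information than a configuration can hold.

Fix $\eta=10^{-8}$ and $\kappa=\eta^2/256$. Given $k$, $\varepsilon$ and $\Phi$ as in the theorem, put
\[
 m=\Big\lfloor\frac{k+1}2\Big\rfloor,\quad \ell=k+1-m,\quad
 R=\Big\lfloor\frac{\eta m}{16\varepsilon}\Big\rfloor,\quad
 G=\frac{\Phi}{R+1},\quad P=RG .
\]
Then $\ell\ge m\ge2$ and $k/2\le m\le2k/3$. The assumptions on $\varepsilon$ and $\Phi$ give
\begin{equation}\label{par}
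 R\ge\frac{\eta k}{64\varepsilon}\ge\frac{4k}{\eta},\qquad
 G\ge\frac{24}{\eta},\qquad \Phi+1=P+G+1\le2P .
\end{equation}

The tree consists of $k+1$ numbered paths, called \emph{legs}, joined at a centre that is not a point of the space. Each of $\ell$ \emph{short} legs has one point, at depth $1/2$. Each of $m$ \emph{long} legs has a \emph{near} point at depth $P/2$ and a \emph{far} point at depth $(P+G)/2$. There are $k+1+m\le2k$ points, $\delta=1$ and $\Delta=\Phi$.

The adversary always requests a point in the first leg that contains no server. Its only freedom is the choice between the near and the far point. Every request is a fault. Let $h_t$ be the leg of request $t$, and let $\lambda_t\in\{1,P,P+G\}$ be twice its depth. A \emph{switch} is a request in a long leg at a different point from the previous request in that leg. Below, $O(1)$ denotes terms that do not depend on the length of the input.

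\subsection*{Deadlines and the clock.}

We attach to the input a \emph{clock} $c_t$ and a \emph{deadline} $y_j^t$ for each leg $j$. They are a form of the work function on $k+1$ leaves, close to the credits in the weighted caching algorithms of \cite{CKPV,You}. All are $0$ at time $0$. At time $t$ put
\[
 c_t=\min_{j\ne h_t}y_j^{t-1},\qquad y_{h_t}^t=c_t+\lambda_t,\qquad
 e_t=y_{h_t}^{t-1}-c_{t-1},
\]
and leave the other deadlines unchanged. The \emph{earliness} $e_t$ measures how long before its deadline the leg $h_t$ was emptied.

No deadline is below the clock. So $e_t\ge0$ and the clock never decreases. It follows that short deadlines lie in $[c_t,c_t+1]$ and long deadlines lie in $[c_t,c_t+\Phi]$. As there are at least two short legs, $c_t\le c_{t-1}+1$. The definitions give
\begin{equation}\label{step}
 y_{h_t}^t-y_{h_t}^{t-1}=\lambda_t-e_t+(c_t-c_{t-1}).
\end{equation}

Let $c$ be the final value of the clock. The final deadlines add up to at least $(k+1)c$, so summing (\ref{step}) gives $\sum_t\lambda_t\ge kc+\sum_te_t$. A leg is empty before each of its requests. Hence a server enters it to depth $\lambda_t/2$ for request $t$, and leaves it before the next request in that leg. Therefore
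\begin{equation}\label{alg}
 \Alg\ge kc+\sum_te_t-O(1).
\end{equation}

On the other hand,
\begin{equation}\label{opt}
 \Opt\le c+\frac G2\cdot(\text{number of switches})+O(1).
\end{equation}
To see this, keep one leg empty and call it the hole. In every other leg keep a server on the point last requested there. This costs at most $G/2$ per switch. When the hole moves into a leg, charge twice the depth of the vacated point, which pays for leaving it and for covering it again. We claim that for each leg $j$ the first $t$ requests can be served, with the hole ending in $j$, for a charge of at most $y_j^t$. For $j\ne h_t$, use the solution for time $t-1$ and leave the hole in $j$. For $j=h_t$, use the solution for the leg that defines $c_t$, and move the hole into $h_t$ after serving the request. This proves the claim and (\ref{opt}).

We need two more facts about the clock. First, $c_t\le c_{t-1}+1\le y_j^{t-1}+1$ for every leg $j$. By (\ref{par}), it follows that
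\begin{equation}\label{return}
 c_t\le c_s+2P\quad\text{if $s<t$ and some leg has no request strictly between $s$ and $t$.}
\end{equation}

Second, the clock can be read off the number of short requests. Consider an interval with $N$ requests in short legs, $N'$ requests in long legs and total earliness $E$, in which the clock advances by $D$. Sum (\ref{step}) over its short requests. The left side differs from $\ell D$ by at most $\ell$. The right side lies between $N-E+D-N'$ and $N+D$. Hence
\begin{equation}\label{count}
 -(\ell+E+N')\le(\ell-1)D-N\le\ell .
\end{equation}

\subsection*{Forcing earliness.}

Assume that the algorithm has history $L\le mRP/4$. The input is divided into \emph{epochs}. At the start of an epoch the adversary chooses a vector $\theta\in[0,1)^m$, indexed by the long legs, and puts $\xi_i=\lfloor R\theta_i\rfloor$. The first $\xi_i$ requests of the epoch in leg $i$ go to the far point, and all later ones go to the near point. The epoch has three stages:
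\begin{enumerate}
\item until all the requests to far points have been made;
\item until the algorithm next ends a phase;
\item until every long leg has been requested again.
\end{enumerate}
However, the epoch is \emph{cut off} as soon as its total earliness reaches $\eta mP$.

By (\ref{return}), the clock advances by at most $2RP$ in stage 1 and by at most $2P\le RP$ in stage 3. By (\ref{count}), it advances in stage 2 by at most $(L+\ell)/(\ell-1)\le2L/m+2\le RP$. So it advances by at most $4RP$ in an epoch. In particular the deadlines stay bounded during an epoch. By (\ref{step}) an infinite epoch would then have unbounded earliness, so every epoch ends.

\begin{lemma}\label{cut}
Whatever happened before an epoch, there is a choice of $\theta$ for which the epoch is cut off.
\end{lemma}

\begin{proof}
Let $\bar y_i$ be the deadline of leg $i$ at the start of the epoch. It does not depend on $\theta$. Consider a $\theta$ for which all three stages are completed with total earliness less than $\eta mP$. We show that such vectors cover only part of $[0,1)^m$.

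Let $N'$ be the number of requests of the epoch in long legs. Summing (\ref{step}) over them gives $N'P-\eta mP\le m(4RP+\Phi)$, so $N'\le5mR$.

Let $\sigma$ consist of the configuration and the $k$ bits kept by the algorithm at the end of stage 2. Let $c^*$ be the clock at that moment. In stage 3 the adversary uses no far point, so the requests of stage 3 are determined by $\sigma$. Let $t_i$ be the time of the first of them in the long leg $i$. Let $\tau_i(\sigma)$ be the number of short requests of stage 3 before $t_i$, divided by $\ell-1$. By (\ref{count}),
\begin{equation}\label{read}
 |c_{t_i}-c^*-\tau_i(\sigma)|\le\frac{\ell+\eta mP+5mR}{\ell-1}\le2+2\eta P+10R .
\end{equation}

Next let $n_i$ be the number of requests in leg $i$ from the start of the epoch up to and including $t_i$, and let $E_i$ be their total earliness. Summing (\ref{step}) over them gives
\begin{equation}\label{shift}
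 c_{t_i}+P-\bar y_i=n_iP+\xi_iG-E_i+g_i,\qquad 0\le g_i\le n_i .
\end{equation}
We have $\sum_iE_i\le\eta mP$ and $\sum_in_i\le5mR$. So (\ref{read}) and (\ref{shift}) give
\[
 \xi_iG\equiv c^*+\tau_i(\sigma)-\bar y_i+z_i\pmod P,
 \qquad\sum_i|z_i|\le m(3\eta P+17R)\le4\eta mP,
\]
where the last step uses $G\ge24/\eta$.

Divide by $P=RG$. Replace $\xi_i/R$ by $\theta_i$, and round $c^*/P$ modulo $1$ to a multiple $s$ of $\eta$. Each of these two changes is at most $\eta$ in each coordinate. Thus, on the torus $(\mathbb R/\mathbb Z)^m$, the vector $\theta$ is within $\ell_1$-distance $6\eta m$ of the point
\[
 \Big(s+\frac{\tau_i(\sigma)-\bar y_i}{P}\Big)_{i=1}^m ,
\]
which depends only on $s$ and $\sigma$.

A ball of this radius has volume at most $(12\eta m)^m/m!\le(33\eta)^m$. There are $1/\eta$ values of $s$. Configurations are multisets of $k$ out of $k+1+m$ points, so there are at most $\binom{2k+m}{k}2^k\le2^{3k+m}\le128^m$ values of $\sigma$. As $m\ge2$, the balls have total volume at most
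\[
 \eta^{-1}(4224\,\eta)^m\le4224^2\,\eta<1 .
\]
For any $\theta$ outside these balls the epoch is cut off.
\end{proof}

The algorithm is deterministic, so the adversary can use such a $\theta$ in every epoch. After $q$ epochs the total earliness is at least $q\eta mP$, the clock is at most $4qRP$, and there have been at most $2qm$ switches. By (\ref{alg}) and (\ref{opt}),
\[
 \Alg-(k+\varepsilon)\Opt\ge q\big(\eta mP-4\varepsilon RP-(k+\varepsilon)mG\big)-O(1).
\]
The choice of $R$ gives $4\varepsilon RP\le\eta mP/4$, and (\ref{par}) gives $(k+\varepsilon)mG\le2kmP/R\le\eta mP/2$. So the right side tends to infinity with $q$, and the algorithm is not $(k+\varepsilon)$-competitive. Every $(k+\varepsilon)$-competitive algorithm with history $L$ must therefore have
\[
 L>\frac{mRP}4\ge\frac14\cdot\frac k2\cdot\frac{\eta k}{64\varepsilon}\cdot\frac\Phi2
 \ge\frac{\kappa\,k^2\Phi}{\varepsilon}.
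\]
This proves Theorem~\ref{all}.

\section{A quadratic history is enough on trees.}

Let the space $M$ be a finite subset of a weighted tree. We take the subtree spanned by $M$, suppress the vertices of degree two that are not in $M$, and choose a root in $M$. This tree has diameter $\Delta$. Its leaves lie in $M$, and every vertex outside $M$ has at least two children.

We simulate the Double Coverage algorithm of Chrobak and Larmore \cite{CL} with $k$ \emph{virtual} servers, which may be anywhere in the tree. On a request $r$, the virtual servers that have no other virtual server on their path to $r$ move towards $r$ at equal speed, until $r$ is covered. Of several servers at the same place, only one moves.

For a location $z$ in the tree, let $v(z)$ and $x(z)$ be the numbers of virtual and off-line servers below $z$. The potential of \cite{CL} is $k$ times the distance between the two configurations, plus the sum of the pairwise distances of the virtual servers. It equals
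\[
 \Pi=\int\Big(k\,|v(z)-x(z)|+v(z)\big(k-v(z)\big)\Big)\,dz .
\]
We use two facts from \cite{CL}. An off-line move raises $\Pi$ by at most $k$ times its cost. When the off-line algorithm covers the request, the move of Double Coverage lowers $\Pi$ by at least its cost.

Moving virtual servers towards the root can be cheap for this potential. If $v(z)$ drops from $v$ to $v-1$, the integrand rises by at most
\begin{equation}\label{up}
 k+(v-1)(k-v+1)-v(k-v)=2v-1 .
\end{equation}
Also, $\int v(z)\,dz$ is the sum of the depths of the virtual servers, which is at most $k\Delta$. So we record the virtual configuration in the real one in such a way that all errors point towards the root and few of them overlap.

At each vertex with children, mark one edge to a child. For a vertex $u\notin M$, go down one unmarked edge and then follow marked edges to a leaf, which we call $\leaf(u)$. These paths are edge-disjoint, and so their leaves are distinct.

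Put $C=6k(k+\varepsilon)\Delta/\varepsilon$. A phase of the algorithm works as follows.
\begin{enumerate}
\item Give each real server a virtual partner. If the real server is at $\leaf(u)$ for some $u\notin M$, the partner starts at $u$. Otherwise it starts at the same point as the real server.
\item Ignore requests that are not faults. On a fault at $r$, run Double Coverage, and move to $r$ the real partner of a virtual server at $r$.
\item If the cost of the phase has now reached $C$, do the following in the same step and end the phase. Move each virtual server that is inside an edge to the upper end of that edge. Then move each real server to the vertex $u$ of its partner if $u\in M$, and to $\leaf(u)$ otherwise. The request stays covered.
\end{enumerate}
By the triangle inequality, the real cost of a phase is at most the cost of Double Coverage plus $2k\Delta$.

At the start of a phase, no virtual server is inside an edge or at a point $\leaf(u)$. Double Coverage sends a server into an edge only when the interior of the edge is empty, and to a leaf only when the leaf is empty. So each of these places holds at most one virtual server during the phase.

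Step 3 and the following step 1 together have only two effects on the virtual servers. A server inside an edge moves to the upper end of the edge, and a server at $\leaf(u)$ moves up to $u$. Every location inside an edge is thus crossed at most twice, both times upwards. By (\ref{up}), a restart raises $\Pi$ by at most $4\int v(z)\,dz\le4k\Delta$.

Every completed phase costs at least $C$, so there are at most $\Alg/C+1$ phases. Summing over them,
\[
 \Alg\le k\,\Opt+6k\Delta\,\frac{\Alg}{C}+O(1)
 =k\,\Opt+\frac{\varepsilon}{k+\varepsilon}\,\Alg+O(1).
\]
Hence $\Alg\le(k+\varepsilon)\Opt+O(1)$, which proves Theorem~\ref{tree}.

\end{document}
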